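# Optimal Dual–to–Primal Maps with Guaranteed Accuracy for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of turning an approximate solution of the support vector machine (SVM) dual problem into a classifier of prescribed primal accuracy. Suppose that a dual solution of accuracy $\delta$ is given with its gradient, and that primal accuracy $\varepsilon$ is required. Let $n$ be the number of samples, $K$ a bound on the kernel, $\lambda$ the regularization parameter and $r$ a bound on the optimal criterion value. Put $N=Kr^2\delta/(\lambda\varepsilon^2)$ and $\nu=\min(n,N)$. We prove that the best deterministic map uses $\Theta(n\nu)$ kernel evaluations and that the best randomized map uses $\Theta(\nu\min(n,\nu/r))$. Both bounds are tight in every parameter, with no logarithmic factors. They settle the trade–off between computation and accuracy suggested by Hush, Kelly, Scovel and Steinwart (2006). We also show that any map with accuracy $o(\sqrt\delta)$ solves homogeneous systems of strict linear inequalities in a single call. Our deterministic map runs in $O(n(1+N))$ time and $O(n)$ memory, because each iteration moves many dual variables while computing only two full rows of the kernel matrix. Iterating it trains a soft margin SVM with offset to a certified duality gap $\varepsilon$ in total time $O(nK(R^*)^2/(\lambda\varepsilon))$, where $R^*\le1$ is the optimal criterion value.

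**Keywords:** quadratic programming, approximate duality, support vector machines, query complexity, derandomization

## 1. Introduction

Kernel SVMs are usually trained in two stages. One first solves the dual quadratic programming (QP) problem approximately, and then builds a classifier from the result. Since performance bounds depend on the primal accuracy of that classifier, the second stage dictates how long the first must run. Hush et al. (2006) give an $O(n\log n)$ map for the second stage which reaches primal accuracy $\varepsilon$ from dual accuracy $(2\sqrt{2K}+8\sqrt\lambda)^{-2}\lambda\varepsilon^2$. It therefore loses a square root. They suggest that the choice of map trades computation against accuracy. This raises three questions: whether a cheap map can avoid the loss, how fast the loss shrinks as computation is added, and what the answer implies for training as a whole. We answer all three.

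Later work has avoided the loss for particular solvers. List et al. (2007) bound the duality gap of decomposition algorithms directly, and Shalev-Shwartz and Zhang (2013) do so for averaged iterates of stochastic dual coordinate ascent. In the kernel setting these run time bounds are at least quadratic in $n$. For an arbitrary dual solution, the general conversion of Dünner et al. (2016) again loses a square root. Related questions have been studied in other models. Nesterov (2012) counts the gradient calls needed to make a gradient small, and Carmon et al. (2025) recover one side of a minimax problem by repeated calls to an optimizer for the other.

Randomized primal algorithms need no dual solution. Examples are Pegasos (Shalev-Shwartz et al., 2011) and the stochastic batch perceptron (Cotter et al., 2012). Our randomized map adapts their techniques, and its cost has the form of the learning bound of Cotter et al. when $\delta/\lambda$ is read as a squared norm. Both of our maps borrow the idea of rescaling a solution of reduced margin from Hazan et al. (2011) and Cotter et al. (2012).

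The deterministic map needs a new tool. A dense kernel expansion can be replaced by a sparse one through random sampling, or through deterministic methods (Chen et al., 2010; Mirrokni et al., 2017). The latter need inner products with the dense expansion, and these cost $n^2$ kernel evaluations. Halving schemes avoid this cost for a fixed input (Chazelle and Matoušek, 1996; Karnin and Liberty, 2019; Shetty et al., 2022). We give a halving scheme for a sequence of inputs, each depending on the earlier outputs, whose errors accumulate like those of independent samples. For comparison, Bhattacharjee et al. (2024) deterministically approximate a bounded kernel matrix to spectral error $\theta n$ from $O(n/\theta^2)$ entries. With equal sample weights this gives dual accuracy $\varepsilon$ from $O(n(K/\lambda\varepsilon)^2)$ kernel evaluations. Our total run time is linear in $K/\lambda\varepsilon$.

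Our lower bounds hide a block structure in the kernel matrix. This device is due to Cesa-Bianchi et al. (2015), who show that $\Omega(1/\lambda^2)$ evaluations are needed for the hinge loss at constant accuracy. Here the structure must also be invisible to an accurate dual solution and to its whole gradient. Our deterministic adversary resembles the coloring adversaries for equivalence class sorting (Devanny et al., 2016).

Section 2 states the main theorem, describes the two maps and gives the lower bounds. Section 3 applies the deterministic map to the complete training problem. Section 4 summarizes the results and their limitations. All proofs are in Section 5.

## 2. Definitions, Algorithms, and Main Theorems

Let $k$ be a kernel with feature map $\phi$ into a Hilbert space $H$. Let $(x_1,y_1),\dots,(x_n,y_n)$ be samples in which both labels $y_i=\pm1$ occur. Write $\phi_i=\phi(x_i)$ and let $K\ge\max_ik(x_i,x_i)$. For $\lambda>0$ and weights $u_i>0$ summing to one, the primal problem is to minimize

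$$P(\psi,b)=\lambda\|\psi\|^2+\sum_{i=1}^nu_i\,[1-y_i(\psi\cdot\phi_i+b)]_+ .$$

The case $u_i=1/n$ is the L1–SVM. For $z\in\mathbb R^n$ define

$$\Phi z=\sum_iz_i\phi_i,\qquad \psi(z)=\frac{\Phi z}{2\lambda},\qquad g_i(z)=y_i-\psi(z)\cdot\phi_i .$$

The dual problem is to maximize

$$R(c)=y\cdot c-\lambda\|\psi(c)\|^2\quad\text{over}\quad \mathcal A=\{c:\ 1\cdot c=0,\ \ 0\le y_ic_i\le u_i\}.$$

This is a translate of the canonical dual of Hush et al. (2006), and its gradient at $c$ is $g(c)$. The two problems have the same optimal value $R^*\in[0,1]$. A feasible point of either problem is *$\varepsilon$–optimal* if its criterion value is within $\varepsilon$ of $R^*$.

Algorithms know $y,u,\lambda,K$ and learn about the patterns only by evaluating $k(x_i,x_j)$. A kernel evaluation or an operation on real numbers takes one unit of time. Memory is counted in real numbers.

**Definition 1** *Let $0<\delta\le\varepsilon\le r$. A* map *receives an instance with $R^*\le r$, a $\delta$–optimal $c\in\mathcal A$, and the gradient $g(c)$. It returns $(z,b)$ such that $(\psi(z),b)$ is $\varepsilon$–optimal. A* randomized map *must do so with probability at least $3/4$ on every such input, and its cost is its expected cost.*

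A decomposition algorithm supplies $g(c)$ for free, and the map of Hush et al. also uses it. A good value of $r$ is available, since $R(c)=c\cdot(y+g(c))/2$ and $R(c)\le R^*\le R(c)+\delta$. We assume throughout that $\lambda\le Kr$, which can be arranged by enlarging $K$. Define

$$N=\frac{Kr^2\delta}{\lambda\varepsilon^2},\qquad \nu=\min(n,N).$$

**Theorem 2** *Let $n$ be a multiple of 4, and suppose that $16\lambda/K\le r\le1/4$, $\ 40\delta\le\varepsilon\le r/400$ and $\nu\ge10^6$. The smallest possible worst case number of kernel evaluations is*

$$\Theta(n\nu)\ \text{ for deterministic maps},\qquad \Theta\big(\nu\min(n,\nu/r)\big)\ \text{ for randomized maps},$$

*where the implied constants are absolute.*

Within this range, a deterministic map that spends $B\ll n^2$ evaluations can guarantee accuracy of order $r\sqrt{Kn\delta/(\lambda B)}$ and no better. Theorem 2 follows from Theorems 4, 5 and 6 below. When $N>n$, the deterministic upper bound is obtained by storing the kernel matrix.

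### 2.1 The Deterministic Map

Call a vector in $\mathbb R^n$ a *pair* if it has at most two nonzero components. A decomposition algorithm with working sets of size two adds one pair to $c$ and spends $2n$ kernel evaluations on the gradient. We keep two vectors instead, a feasible dual vector $c$ and a coefficient vector $z$. Each iteration adds many pairs to $c$ and a single pair to $z$, and only $g(z)$ is maintained. The following lemma keeps $\psi(z)$ close to $\psi(c)$.

**Lemma 3** *Let $M\in\{1,2,4,\dots\}$ and $w>0$. There is a deterministic routine* `Compress` *with the following properties. In round $m=1,2,\dots$ it receives $M$ pairs, each of 1–norm at most $w/M$, and a vector $f^m\in\mathbb R^n$. These may depend on its earlier outputs. If $d^m$ is the sum of the pairs, it returns a pair $s^m$ with*

$$\|s^m\|_1\le w,\qquad f^m\cdot s^m=f^m\cdot d^m,\qquad \Big\|\Phi\sum_{j\le m}(d^j-s^j)\Big\|\le17w\sqrt{Km}.$$

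*Round $m$ takes $O(Mm)$ time and memory. If $M=1$ then $s^m=d^m$ and the cost is constant.*

We also use the linear programming identity

$$\max_{\bar c\in\mathcal A}h\cdot\bar c=\min_b\sum_iu_i[y_i(h_i-b)]_+ ,\qquad h\in\mathbb R^n. \tag{1}$$

Lemma 10 shows how to solve (1), and how to perform the splitting on line 7 below, in $O(n)$ time.

**Procedure 1** The deterministic map. The input satisfies $g=g(z)$.

```
Refine(c, z, g, r, δ, ε)
 1: η ← ε/(20r),   w ← 2^(-14) λη/K,   T ← ⌊9δ/(wη)⌋,   g⁰ ← g
 2: M ← smallest member of {1,2,4,...} that is at least wn/r
 3: for m = 0,...,T do
 4:     (c̄, b) ← solutions of (1) for h = g − ηy
 5:     V ← ‖c̄ − c‖₁ + r
 6:     if g·(c̄ − c) ≤ ηV or m = T then Return(c, z/(1−η), b/(1−η))
 7:     Split c̄ − c into 2n pairs of 1-norm at most V/n
 8:     p₁,...,p_M ← the M pairs with largest g·p, each times wn/(MV)
 9:     s ← Compress(p₁,...,p_M ; g⁰ − g)
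10:     c ← c + p₁ + ... + p_M,   z ← z + s,   g ← g(z)
11: end for
```

To use this procedure as a map, call it with $z=c$. The next theorem allows slightly more general inputs, which are needed in Section 3.

**Theorem 4** *Let $c\in\mathcal A$, $\lambda\le Kr$, $0<\varepsilon\le r$ and $0<\delta\le2\varepsilon$. Procedure 1 uses $O(nN)$ kernel evaluations, $O(n(1+N))$ time and $O(n)$ memory, and it adds $O(N)$ nonzero components to $z$. Suppose also that $R^*\le r$, that $c$ is $\delta$–optimal and that $\lambda\|\psi(c-z)\|^2\le\delta/16$. Then the output $(\hat c,\hat z,\hat b)$ satisfies $\hat c\in\mathcal A$ and*

$$P(\psi(\hat z),\hat b)-R(\hat c)\le\varepsilon .$$

If $N<10^{-8}$ then $T=0$ and the kernel is never evaluated. In this case the procedure is an $O(n)$ map that chooses an offset and rescales. Up to constants, its requirement on $\delta$ is weaker than that of Hush et al. by the factor $r^{-2}$.

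### 2.2 The Randomized Map

The randomized map searches a small ball around $\psi(c)$ by projected stochastic gradient descent. Let $b^0$ be the offset that Lemma 10 gives for $h=g(c)$. A point $\zeta=(\zeta_1,\zeta_2)\in H\times\mathbb R$ represents the classifier $(\psi(c)+\zeta_1,\ b^0+\sqrt K\zeta_2)$. With $\tilde\phi_i=y_i(\phi_i,\sqrt K)$, the margin deficit of sample $i$ is

$$\mu_i(\zeta)=y_i(g_i(c)-b^0)-\zeta\cdot\tilde\phi_i .$$

**Procedure 2** The randomized map. The iterate is stored as an expansion in the $\tilde\phi_i$.

```
Sample(c, g, r, δ, ε)
 1: η ← ε/(40r),   γ ← η/(2K),   T ← ⌈2Kδ/(λη²r)⌉,   ζ⁰ ← 0
 2: for m = 0,...,T−1 do
 3:     Draw i with probability u_i
 4:     Draw χ ∈ {0,1} with mean |c_i|/u_i
 5:     ξ ← 1[μ_i(ζ^m) > η] − χ
 6:     ζ^(m+1) ← projection of ζ^m + γξφ̃_i onto {ζ : ‖ζ‖² ≤ 2δ/λ}
 7: end for
 8: Return the classifier for the mean of ζ⁰,...,ζ^(T−1), divided by 1−η
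```

**Theorem 5** *Let $40\delta\le\varepsilon\le r\le1$ and $N\ge1$. Procedure 2 is a randomized map with expected run time $O(n+N^2/r)$. If computed kernel values are stored, its expected number of kernel evaluations is $O(\nu\min(n,\nu/r))$.*

### 2.3 Lower Bounds

The next theorem places no restriction on time or memory.

**Theorem 6** *Let $n$ be a multiple of 4, and suppose that $16\lambda/K\le r\le1/4$, $\ \delta\le\varepsilon\le r/400$ and $\nu\ge10^6$. Consider L1–SVM instances with $r/2\le R^*\le r$. In the worst case over these instances,*

1. *every deterministic map makes $\Omega(n\nu)$ kernel evaluations, and*
2. *every randomized map makes $\Omega(\nu\min(n,\nu/r))$ kernel evaluations.*

This theorem says nothing further about a map that reads the whole kernel matrix. Such a map faces a computational obstacle instead.

**Theorem 7** *Let $v_1,\dots,v_q$ lie in the unit ball of $\mathbb R^d$, and suppose that some unit vector $x$ has $x\cdot v_i\ge\gamma>0$ for all $i$. Given the $v_i$, $\gamma$ and any $0<\delta\le1/8$, one can construct in linear time an instance with $n=q+2$, $K=2$ and $\lambda=1/8$, together with a $\delta$–optimal dual solution and its gradient, with the following property. If*

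$$\varepsilon+\delta<\frac{\gamma\sqrt\delta}{q+4},$$

*then every $\varepsilon$–optimal $(\psi,b)$ satisfies $\psi\cdot v_i>0$ for all $i$.*

Thus a map that guarantees $\varepsilon=o(\sqrt\delta)$ as $\delta\to0$, for fixed $n,K,\lambda$, solves the system of inequalities in one call. The operation count of the map of Hush et al. is polynomial and independent of $\delta$. A better–than–square–root map of that kind would solve such systems in a polynomial number of operations independent of $\gamma$. No such method is known (compare the ninth problem of Smale, 1998).

## 3. Operational Analysis of the Complete Algorithm

Procedure 1 improves the dual solution as well as the primal one, so it can be iterated from $c=0$. This gives a training algorithm with no separate first stage.

**Theorem 8** *Suppose that each label has total weight at least $\lambda/K$, enlarging $K$ if necessary. There is a deterministic algorithm that, given $0<\varepsilon\le R^*$, returns $c\in\mathcal A$ and $(z,b)$ with $P(\psi(z),b)-R(c)\le\varepsilon$. It uses $O(n)$ memory and total time*

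$$O\!\left(\frac{nK(R^*)^2}{\lambda\varepsilon}\right),$$

*and $z$ has $O(K(R^*)^2/(\lambda\varepsilon))$ nonzero components.*

A training algorithm is a map that ignores $c$. Hence, in the range of Theorem 6 with $\delta=\varepsilon$, this run time is optimal among deterministic algorithms whenever $K(R^*)^2/(\lambda\varepsilon)\le n$. The same comparison shows that a deterministic map with no loss of accuracy costs as much as training from scratch, up to a constant factor.

**Example 1** *Consider the L1–SVM with $K$ fixed and with $\lambda$ and $\varepsilon$ bounded below. This is the operational setting of Hush et al. (2006). Their run time is $O(n^2)$, and they prove that a decomposition algorithm started at $c=0$ with working sets of size two needs at least $n(R^*-\varepsilon)/2$ iterations. Theorem 8 gives run time $O(n)$. It escapes their lower bound because one iteration can move a constant fraction of the dual variables.*

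**Example 2** *The density level detection SVM gives different weights to the two labels. The iteration bound of Hush et al. for this problem grows with $(n\max_iu_i)^2$. Theorems 4, 5 and 8 do not depend on how the weight of a label is divided among its samples.*

## 4. Summary

The cost of a dual–to–primal map is governed by $N=Kr^2\delta/(\lambda\varepsilon^2)$. When $N$ is small, no kernel evaluation is needed. As $N$ grows, the deterministic cost is $nN$ and the randomized cost is $N\min(n,N/r)$, until the whole kernel matrix must be read. In particular, the square root loss of Hush et al. cannot be avoided by a deterministic map with $O(n)$ kernel evaluations. Iterating the optimal deterministic map gives a certified training algorithm whose time and memory are linear in $n$.

Theorem 6 treats the kernel as a black box, so it does not exclude faster methods for a particular kernel with explicit coordinates. For $N>n$ we have determined the number of kernel evaluations but not the arithmetic cost. The analysis assumes exact arithmetic, its constants are large and have not been optimized, and we report no experiments.

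## 5. Proofs

We begin with two elementary lemmas. For a classifier $(\psi,b)$, a vector $c\in\mathcal A$ and $0\le\eta<1$, write

$$\mu_i=1-y_i(\psi\cdot\phi_i+b),\qquad P_\eta=\lambda\|\psi\|^2+\sum_iu_i[\mu_i-\eta]_+,\qquad F_\eta=\sum_i\big(u_i[\mu_i-\eta]_+-|c_i|\mu_i\big).$$

Note that $P_0=P$, that every term of $F_0$ is nonnegative, and that $F_\eta\ge-\eta\|c\|_1$.

**Lemma 9** *We have*

$$P_\eta=R(c)+\lambda\|\psi-\psi(c)\|^2+F_\eta, \tag{2}$$

$$(1-\eta)^2\,P\Big(\frac{\psi}{1-\eta},\frac b{1-\eta}\Big)\le P_\eta, \tag{3}$$

$$\|c\|_1\le4R^*-R(c). \tag{4}$$

**Proof** Since $1\cdot c=0$, we have $\sum_i|c_i|\mu_i=y\cdot c-2\lambda\,\psi\cdot\psi(c)$. Expanding the square then gives (2). The left side of (3) equals $\lambda\|\psi\|^2+(1-\eta)\sum_iu_i[\mu_i-\eta]_+$. Finally, $y\cdot c=\|c\|_1$ gives $R^*\ge R(c/2)=(\|c\|_1+R(c))/4$. ■

The splitting below refines the decomposition used in the proof of Theorem 6 of Hush et al. (2006).

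**Lemma 10**

1. *Identity (1) holds, and solutions $\bar c$ and $b=b(h)$ can be found in $O(n)$ time. Moreover $|b(h)-b(h')|\le\|h-h'\|_\infty$.*
2. *Let $1\cdot a=0$, $V>0$ and $\|a\|_1\le V$. In $O(n)$ time one can write $a$ as a sum of $2n$ pairs $p$ such that $1\cdot p=0$, $\|p\|_1\le V/n$, and every nonzero $p_i$ has the sign of $a_i$.*

**Proof** For $\bar c\in\mathcal A$ and any $b$,

$$h\cdot\bar c=\sum_i\bar c_i(h_i-b)\le\sum_iu_i[y_i(h_i-b)]_+ .$$

Let $b(h)$ be the least $b$ with $\sum_{h_i>b}u_i\le\sum_{y_i=-1}u_i$. Put $\bar c_i$ at its upper bound when $h_i>b(h)$ and at its lower bound when $h_i<b(h)$. By the choice of $b(h)$, the remaining components can be chosen so that $1\cdot\bar c=0$. Then equality holds above. The weighted quantile $b(h)$ is found in linear time by repeated median selection (Blum et al., 1973). It is monotone in $h$ and commutes with adding a constant, which gives the Lipschitz bound.

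For the second part, repeatedly match a positive component of $a$ with a negative one and subtract the pair that exhausts the smaller of the two. This gives at most $n-1$ pairs, whose 1–norms sum to $\|a\|_1$. Cut each pair $p$ into $\lceil n\|p\|_1/V\rceil$ equal parts. There are fewer than $2n$ parts, and we pad with zero vectors. ■

**Proof [Proof of Lemma 3]** We first describe a *reduction*. It takes a vector $a$ with at most four nonzero components, and two linear functionals. It returns a pair on which both functionals have the same values as on $a$, and whose 1–norm is at most $\|a\|_1$.

While $a$ has at least three nonzero components, choose $a'\ne0$ supported on three of them and annihilated by both functionals. Choose its sign so that $\sum_i\operatorname{sign}(a_i)a'_i\le0$. Then some component of $a$ moves toward zero in the direction $a'$. Move in this direction until a component first vanishes. The 1–norm does not increase, and two such moves suffice.

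Now place the $M$ input pairs at the leaves of a complete binary tree. At height $h\ge1$ there are $M_h=M/2^h$ nodes. Divide them permanently into groups of size

$$G_h=\min\big(M_h,\,2^{\lceil h/2\rceil}\big).$$

Each group keeps an error vector $E\in H$, initially zero, stored as a list of multiples of the $\phi_i$.

In each round, process the nodes one at a time from the bottom up. A node adds the outputs of its children to obtain $a$. It reduces $a$ to a pair $\hat a$ using the functionals $a\mapsto f^m\cdot a$ and $a\mapsto E\cdot\Phi a$, where $E$ is the current error of its group. It outputs $\hat a$ and adds $\Phi(a-\hat a)$ to $E$. The output of the root is $s^m$.

At height $h$ both $a$ and $\hat a$ have 1–norm at most $w/M_h$, and every reduction preserves the inner product with $f^m$. This proves the first two properties.

Each increment of $E$ is orthogonal to the current $E$ and has norm at most $2\sqrt Kw/M_h$. After $m$ rounds a group has received $G_hm$ increments, so

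$$\|E\|\le\frac{2w}{M_h}\sqrt{KG_hm}.$$

The vector $\Phi\sum_{j\le m}(d^j-s^j)$ is the sum of all the group errors, and there are $M_h/G_h$ groups at height $h$. Its norm is therefore at most

$$2w\sqrt{Km}\sum_hG_h^{-1/2}\le2w\sqrt{Km}\Big(2\sum_{j\ge1}2^{-j/2}+\sum_{j\ge0}2^{-j/2}\Big)\le17w\sqrt{Km}.$$

In round $m$ a list at height $h$ has at most $4G_hm$ terms, and a node needs $E\cdot\phi_i$ for at most four indices. The round therefore takes time $O(m\sum_hM_hG_h)$. This is $O(Mm)$ because $\sum_hM_hG_h\le M\sum_{h\ge1}2^{-\lfloor h/2\rfloor}=3M$. All the lists together have at most $4Mm$ terms. ■

**Proof [Proof of Theorem 4]** *Feasibility.* Since $w\le r$ we have $M\le2n$. The multiplier on line 8 is at most $wn/(Mr)\le1$. By Lemma 10 the updated $c$ lies componentwise between the old $c$ and $\bar c$, and its components sum to zero. Hence it is feasible. The pairs passed to `Compress` have 1–norm at most $w/M$.

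*Cost.* We have $T\le9\cdot2^{14}\cdot400\,N$. If $M>1$ then $M<2wn/r$, so

$$MT\le\frac{18n\delta}{r\eta}=\frac{360\,n\delta}{\varepsilon}\le720n .$$

Thus each call to `Compress` takes $O(n)$ time and memory. Updating $g$ takes $2n$ kernel evaluations. The other steps take $O(n)$ time and do not use the kernel.

*Termination.* We show that the first condition on line 6 holds for some $m\le T$. Consider the run with the limit $T$ removed, and suppose that it makes at least $m$ updates. Let $c^j,z^j,g^j$ be the values after $j$ updates, and define

$$W^j=g^0\cdot(c^j-c^0)-\lambda\|\psi(z^j-z^0)\|^2 .$$

Let $d=c^{j+1}-c^j$ and $s=z^{j+1}-z^j$. The test on line 6 failed, and the best $M$ of the $2n$ pairs were kept. Hence

$$g^j\cdot d\ge\frac{wn}{MV}\cdot\frac M{2n}\cdot\eta V=\frac{w\eta}2 .$$

The vector $f=g^0-g^j$ has components $\psi(z^j-z^0)\cdot\phi_i$, and $f\cdot s=f\cdot d$. Therefore

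$$W^{j+1}-W^j=g^0\cdot d-f\cdot s-\lambda\|\psi(s)\|^2=g^j\cdot d-\lambda\|\psi(s)\|^2\ge\frac{w\eta}2-\frac{Kw^2}{4\lambda}\ge0.499\,w\eta. \tag{5}$$

To bound $W^m$ from above, put $\Delta=c^m-c^0$ and $E=\psi(\Delta)-\psi(z^m-z^0)$. By Lemma 3,

$$\lambda\|E\|^2\le\frac{289Kw^2m}{4\lambda}\le\frac{mw\eta}{200}. \tag{6}$$

The point $c^0+\Delta/4$ is feasible, so $R(c^0+\Delta/4)-R(c^0)\le\delta$. This says that

$$g(c^0)\cdot\Delta\le4\delta+\tfrac\lambda4\|\psi(\Delta)\|^2 .$$

The hypothesis on $c^0-z^0$ gives

$$(g^0-g(c^0))\cdot\Delta=2\lambda\,\psi(c^0-z^0)\cdot\psi(\Delta)\le\tfrac\delta4+\tfrac\lambda4\|\psi(\Delta)\|^2 .$$

Adding these and using $\frac12\|\psi(\Delta)\|^2\le\|\psi(z^m-z^0)\|^2+\|E\|^2$, we obtain $W^m\le4.25\,\delta+\lambda\|E\|^2$. With (5) and (6) this yields $0.494\,mw\eta\le4.25\,\delta$. Hence $m\le T$, as required.

*Accuracy.* Let $c,z,g,\bar c,b$ be the values at termination. By (6), $\lambda\|E\|^2\le9\delta/200\le\delta/16$. Consequently $\lambda\|\psi(c-z)\|^2\le\delta/4\le\varepsilon/2$.

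For the classifier $(\psi(z),b)$ we have $\mu_i=y_i(g_i-b)$. Using (1), then the stopping test, and then (4),

$$F_\eta=(g-\eta y)\cdot\bar c-g\cdot c\le\eta V-\eta\|\bar c\|_1\le\eta(\|c\|_1+r)\le5\eta r-\eta R(c).$$

Let $\hat P$ be the primal value of the output. By (2) and (3),

$$(1-\eta)^2\hat P\le(1-\eta)R(c)+\varepsilon/2+5\eta r .$$

Since $R(c)\le r$, it follows that $(1-\eta)^2(\hat P-R(c))\le\varepsilon/2+6\eta r=0.8\,\varepsilon$. Finally $(1-\eta)^2\ge0.9$. ■

**Proof [Proof of Theorem 5]** Let $\psi^*$ be the optimal normal vector. By (2) with $\eta=0$, we have $\lambda\|\psi^*-\psi(c)\|^2\le\delta$. Hence $|(\psi^*-\psi(c))\cdot\phi_i|\le\sqrt{K\delta/\lambda}$ for all $i$. By Lemma 10 some optimal offset lies within $\sqrt{K\delta/\lambda}$ of $b^0$. So an optimal classifier is represented by a point $\zeta^*$ in the ball on line 6. Also $F_0(\zeta^*)\le\delta$ by (2), and $\|c\|_1\le4r$ by (4).

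Let $\pi(\zeta)=\sum_iu_i1[\mu_i(\zeta)>\eta]$. Conditionally on the current iterate $\zeta$, we have $\mathbb E\xi^2\le\pi(\zeta)+4r$ and

$$\mathbb E\big[\xi\,\tilde\phi_i\cdot(\zeta^*-\zeta)\big]=\sum_i\big(u_i1[\mu_i(\zeta)>\eta]-|c_i|\big)\big(\mu_i(\zeta)-\mu_i(\zeta^*)\big)\ge F_\eta(\zeta)+\eta\pi(\zeta)-\delta .$$

As in the standard analysis of projected gradient descent (Zinkevich, 2003),

$$\|\zeta^{m+1}-\zeta^*\|^2\le\|\zeta^m-\zeta^*\|^2-2\gamma\xi\,\tilde\phi_i\cdot(\zeta^*-\zeta^m)+2K\gamma^2\xi^2 .$$

Take expectations, sum over $m$ and divide by $2\gamma T$. Since $K\gamma=\eta/2$ and $\delta\le\eta r$,

$$\frac1T\sum_{m<T}\mathbb E\Big[F_\eta(\zeta^m)+\frac\eta2\pi(\zeta^m)\Big]\le\delta+2\eta r+\frac{2K\delta}{\lambda\eta T}\le4\eta r. \tag{7}$$

By convexity and (2), the mean iterate satisfies $\mathbb EP_\eta\le R^*+2\delta+4\eta r\le R^*+6\eta r$. By (3), the primal value $\hat P$ of the output satisfies $(1-\eta)^2(\mathbb E\hat P-R^*)\le8\eta r=\varepsilon/5$. Hence $\mathbb E\hat P-R^*\le\varepsilon/4$, and Markov's inequality gives the success probability.

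Since $F_\eta\ge-4\eta r$, inequality (7) shows that the average of $\mathbb E\pi(\zeta^m)$ is at most $16r$. So the number $L$ of steps with $\xi\ne0$ has $\mathbb EL\le20rT$. Here $T=O(N/r)$, and thus $\mathbb EL=O(N)$.

A step needs only the kernel values between the drawn sample and the at most $L$ samples in the expansion. These values also suffice to maintain $\|\zeta\|$. After $O(n)$ preparation for $b^0$ and for sampling, the time is $O(T(1+L))$. The number of distinct kernel values used is at most $\min(n,T)\min(n,L)$. Taking expectations completes the proof. ■

We now construct the instances for Theorem 6. Put

$$q=n/4,\qquad t=100\,\varepsilon/r\le1/4,\qquad A=\sqrt{2\lambda/r},\qquad D=\lfloor10^{-6}\nu\rfloor\ge1 .$$

A *configuration* is a partition of $\{1,\dots,q\}$ into at most $3D$ classes, together with a *correlation* $\rho_J\in\{1/2,1\}$ for each class $J$. Take orthonormal vectors $e$, $e_J$ and $e'_i$. For $i\in J$ let

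$$v_i=\sqrt{K/2}\,\big(\sqrt{\rho_J}\,e_J+\sqrt{1-\rho_J}\,e'_i\big).$$

For each $i$ and each $y,\sigma\in\{-1,1\}$ there is a sample with label $y$, weight $1/n$ and feature vector

$$\phi_{i,y,\sigma}=y\big(A(1-\sigma t)e+\sigma v_i\big).$$

Its squared norm is at most $4A^2+K/2\le K$. A kernel evaluation reveals at most one number $v_i\cdot v_j$ with $i\ne j$. We call this a *comparison* of $i$ and $j$. Its result is zero unless $i$ and $j$ are in the same class.

The map is given $c_{i,y,\sigma}=ry/n$. Direct calculation shows that

$$\psi(c)=e/A,\qquad R(c)=r/2,\qquad g_{i,y,\sigma}(c)=y\sigma t .$$

Thus the input is the same for all configurations.

The vector $x=\sum_Jt\sqrt{2/(K\rho_J)}\,e_J$ satisfies $x\cdot v_i=t$ for all $i$. So all margin deficits of the classifier $(\psi(c)+x,0)$ vanish, and (2) gives

$$R^*-R(c)\le\lambda\|x\|^2\le\frac{12\lambda t^2D}K=\frac{120000\,D}{N}\,\delta\le\delta .$$

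Hence every configuration gives a valid input with $r/2\le R^*\le r$.

**Lemma 11** *Consider two configurations with the same partition. Let $U$ be a union of at most $D$ classes, each of which has different correlations in the two configurations. If $|U|\ge\max(rq,2D)$, then no output $(z,b)$ is $\varepsilon$–optimal for both.*

**Proof** First let $(\psi,b)$ be $\varepsilon$–optimal for one configuration. Put $\omega=1-A\,\psi\cdot e$ and $a_i=\psi\cdot v_i-t(1-\omega)$. Then

$$\mu_{i,y,\sigma}=\omega-\sigma a_i-yb .$$

The quantity $F_0$ is the average over all samples of the nonnegative convex function $\ell(\mu)=[\mu]_+-r\mu$. By (2), $F_0\le\varepsilon+\delta\le2\varepsilon$. Let $\ell_i$ be the average of $\ell$ over the four samples with index $i$. Jensen's inequality gives

$$F_0\ge\ell(\omega)\ge r|\omega|,\qquad \ell_i\ge\tfrac12\ell(\omega+|a_i|)\ge\tfrac14(|a_i|-|\omega|).$$

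Therefore $|\psi\cdot v_i-t|\le|a_i|+|\omega|\le4\ell_i+2F_0/r$. Since $\sum_i\ell_i=qF_0$ and $q\le|U|/r$,

$$\sum_{i\in U}|\psi\cdot v_i-t|\le\frac{6|U|F_0}r\le0.12\,t|U|. \tag{8}$$

Now suppose that $(z,b)$ is $\varepsilon$–optimal for both configurations. The component of $\psi(z)$ orthogonal to $e$ is $\sum_i\beta_iv_i$, where the coefficients $\beta_i$ depend only on $z$ and $\lambda$. Fix a class $J\subseteq U$ and let $S=\sum_{i\in J}\beta_i$. For $i\in J$, the value of $\psi(z)\cdot v_i$ is

$$f_i=KS/2\ \text{ if }\rho_J=1,\qquad f'_i=K(S+\beta_i)/4\ \text{ if }\rho_J=1/2 .$$

Hence $\sum_{i\in J}(2f'_i-f_i)=KS/2$, which is the common value of the $f_i$. Subtracting $t$ from each $f_i$ and $f'_i$ in this identity gives

$$t(|J|-1)\le2\sum_{i\in J}\big(|f_i-t|+|f'_i-t|\big).$$

Sum over the classes in $U$ and apply (8) to both configurations. We obtain $|U|-D\le0.48\,|U|$, which contradicts $|U|\ge2D$. ■

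**Proof [Proof of Theorem 6]** *Deterministic maps.* An adversary maintains a graph on $\{1,\dots,q\}$ and $D+1$ *public* classes of correlation 1. Initially the graph has no edges and the classes are empty. An index is *settled* once it is placed in a public class.

A comparison of two settled indices is answered according to their classes. Any other comparison is answered with zero and recorded as an edge. After each answer, the unsettled indices that have $D$ neighbors are settled one at a time. Each is placed in a public class that contains none of its neighbors. If both ends of an edge are eventually settled, then the later one was unsettled when the edge was recorded. So no edge ever lies inside a public class.

Suppose that the map halts after at most $qD/4$ comparisons. Every settled index has degree at least $D$, so the set $U$ of unsettled indices has $|U|\ge q/2\ge\max(rq,2D)$. The indices in $U$ have degree less than $D$. Greedy coloring therefore divides $U$ into at most $D$ new classes that contain no edge.

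Giving all the new classes correlation 1, or all of them correlation $1/2$, yields two configurations consistent with every answer. By Lemma 11 the map fails on one of them. So it must request more than $qD/4$ comparisons. The same coloring shows that the first $\lfloor qD/4\rfloor$ answers are consistent with a configuration. On that configuration the map makes more than $qD/4=\Omega(n\nu)$ kernel evaluations.

*Randomized maps.* Let $\pi=\max(2r,100D/q)\le1/2$. There are $D$ *common* classes and $D$ *rare* classes, with independent uniformly random correlations. Independently of everything else, each index joins a uniformly random rare class with probability $\pi$, and a uniformly random common class otherwise. Let $B$ be the expected number of comparisons, and suppose that

$$B\le10^{-4}D^2/\pi .$$

We show that the map fails with probability more than $1/4$.

Say that $i$ is *hit* if some comparison involving $i$ has a nonzero result. Let $Q_i$ be the number of comparisons involving $i$. Condition on the random choices of the map, on the correlations, and on the classes of all indices other than $i$. Consider the hypothetical run in which every comparison involving $i$ is answered with zero. Let $L$ be the smaller of $D$ and the number of such comparisons in that run.

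The true run agrees with the hypothetical one until $i$ is compared with a member of its own class. So the conditional probability that $i$ is rare and hit is at most $\pi L/D$. If $i$ is common and $l\le L$, then the $l$th of these comparisons takes place with probability at least $1-(l-1)/D$. So the conditional mean of $Q_i$ is at least $(1-\pi)L/2\ge L/4$. Removing the conditioning gives

$$\Pr(i\text{ is rare and hit})\le4\pi\,\mathbb EQ_i/D .$$

Let $X$ be the number of rare classes that contain a hit index, and let $Y$ be their total size. Since $\sum_i\mathbb EQ_i=2B$, we have $\mathbb EX\le8\pi B/D$. Since $\pi q\ge D$, we have $\mathbb E\sum_{J\text{ rare}}|J|^2\le2(\pi q)^2/D$. Two applications of the Cauchy–Schwarz inequality give

$$\mathbb EY\le\Big(\frac{8\pi B}D\cdot\frac{2(\pi q)^2}D\Big)^{1/2}\le0.04\,\pi q .$$

Thus $Y\le0.2\,\pi q$ except with probability $1/5$. By Chebyshev's inequality and $\pi q\ge100$, there are at least $0.7\,\pi q$ rare indices except with probability $1/9$. Let $U$ be the union of the rare classes with no hit index. With probability more than $2/3$,

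$$|U|\ge\pi q/2\ge\max(rq,2D).$$

Switching the correlation of every rare class with no hit index changes neither the run nor $U$. This switch is a measure preserving involution. By Lemma 11, when $U$ is as large as above the map fails on at least one of the two configurations. Its failure probability therefore exceeds $1/3$. We conclude that every randomized map has $B>10^{-4}D^2/\pi=\Omega(\nu\min(n,\nu/r))$. ■

**Proof [Proof of Theorem 7]** Let $e$ be a unit vector orthogonal to $\mathbb R^d$, and put $t=\gamma\sqrt{8\delta}\le1$. Take two samples with feature vectors $\pm e$, labels $\pm1$, weights $1/4$ and dual values $\pm1/8$. For each $i$ take a sample with feature vector $(1-t)e+v_i$, label $1$, weight $1/(2q)$ and dual value $0$. Then $\psi(c)=e$ and $g(c)=(0,0,t,\dots,t)$.

The classifier $(e+tx/\gamma,\,0)$ has $F_0=0$. By (2), $R^*-R(c)\le t^2/(8\gamma^2)=\delta$.

Let $(\psi,b)$ be $\varepsilon$–optimal and put $\omega=1-\psi\cdot e$. By (2), $F_0\le\varepsilon+\delta$. The first two samples contribute $(|\omega-b|+|\omega+b|)/8$ to $F_0$, so $|\omega|\le4F_0$ and $|b|\le4F_0$. The term for sample $i$ gives

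$$\mu_i=t+(1-t)\omega-b-\psi\cdot v_i\le2qF_0 .$$

Therefore $\psi\cdot v_i\ge t-(2q+8)(\varepsilon+\delta)>0$. ■

**Proof [Proof of Theorem 8]** *Estimating $R^*$.* There is a feasible $c$ with $\|c\|_1=2\lambda/K$. It satisfies $R(c)\ge\|c\|_1-K\|c\|_1^2/(4\lambda)=\lambda/K$, so $R^*\ge\lambda/K$.

For $r=\lambda/K,\ 2\lambda/K,\ 4\lambda/K,\dots$ call `Refine` with $c=z=0$, $g=y$, dual accuracy $r$ and target $r/2$. The primal value of the output can be computed in $O(n)$ time from the final gradient, because $\lambda\|\psi(z)\|^2=z\cdot(y-g(z))/2$. Stop at the first $r$ for which this value is at most $2r$.

By Theorem 4 this happens no later than the first $r\ge R^*$. Hence $R^*/2\le r\le2R^*$. Double $r$ once more, so that $R^*\le r\le4R^*$. The costs of these calls form a geometric series with sum $O(nKR^*/\lambda)$.

*Halving the gap.* Suppose that $c$ is $\delta$–optimal with $\delta\le r$. Initially this holds with $c=0$ and $\delta=r$. Let $\eta,w,M$ be the parameters of Procedure 1 for the target $\delta/2$. We first construct a sparse $z$ that satisfies the hypothesis of Theorem 4.

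By (4), $\|c\|_1\le4r$. Split $c$ into $2n$ pairs by Lemma 10 with $V=4r$. Feed them to a fresh copy of `Compress`, $M$ at a time and with $f=0$, padding the last round with zeros. Let $z$ be the sum of the outputs. The number of rounds is

$$T'=\lceil2n/M\rceil\le4n/M\le4r/w=O\big(Kr^2/(\lambda\delta)\big).$$

If $M=1$ then $z=c$. Otherwise Lemma 3 applies with $w'=4rM/n\le8w$ in place of $w$. Since $w'T'\le16r$,

$$\lambda\|\psi(c-z)\|^2\le\frac{289K(w')^2T'}{4\lambda}\le\frac{9248\,Kwr}\lambda\le\eta r=\frac\delta{40}.$$

Because $MT'\le4n$, computing $z$ and then $g(z)$ takes $O(nT')$ time and $O(n)$ memory.

Now call `Refine` with target $\delta/2$. By Theorem 4 it takes $O(nKr^2/(\lambda\delta))$ time. It returns primal and dual solutions with gap at most $\delta/2$, and the primal solution has $O(Kr^2/(\lambda\delta))$ nonzero coefficients. In particular the new $c$ is $\delta/2$–optimal.

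Repeat with $\delta$ halved until the target is at most $\varepsilon$. The last target is at least $\varepsilon/2$. The costs again form a geometric series, with sum $O(nKr^2/(\lambda\varepsilon))$. Since $r\le4R^*$ and $\varepsilon\le R^*$, this proves the theorem. ■
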